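# On the Distortion Attainable by a Partially Trained Encoder and a Fully Informed Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a rate $R$, $l$-dimensional vector quantizer whose decoder knows the source, while its encoder has only $2^{Sl}$ bits of statistical side information, or $2^{Sl}$ training vectors. We determine the minimax mean square distortion, within factors that depend only on the rates, for every class of bounded sources specified by finitely many bounds on the distortion-rate function at rates other than $S$. It is a geometric mean of these bounds. In particular, the single side information threshold of Merhav and Ziv splits into infinitely many thresholds, and no fixed amount of extra rate compensates for an undertrained encoder. The results also hold for stationary ergodic sources.

**Index Terms:** vector quantization, statistical side information, universal lossy source coding, binning, threshold effects.

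## 1 Introduction

A vector quantizer consists of an encoder and a decoder, and the two need not be equally well informed. The encoder may be a small device that has seen little data, while the decoder holds an accurate model of the source. We ask the following question: If the decoder knows the source, how does the attainable distortion depend on the amount of statistical side information at the encoder?

For side information common to both ends, the answer is due to Merhav and Ziv [12], whose direct part builds on Linder, Lugosi, and Zeger [10]. Let $D_l(r)$ be the least distortion of a rate $r$, $l$-dimensional quantizer. To approach $D_l(r)$ for every bounded source, about $2^{rl}$ bits are necessary and sufficient, and the distortion jumps as the exponent crosses $r$.

One might expect that only the decoder needs these bits. In almost lossless coding, the encoder can simply bin its input [15]. In lossy coding, the output entropy of a dithered uniform quantizer is within a fraction of a bit per symbol of the optimum, whatever the source [18]. Binning that output would seem to reduce the cost of an ignorant encoder to a small rate penalty.

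We show that this fails for fixed-rate codes and mean distortion, when the guarantee must hold for all sources as in [12]. Let the coding rate be $R$, and let the encoder have $2^{Sl}$ bits, where $S<R$. Suppose that $D_l(R_i)\le D_i$ at some rates $R_0<S<R_1<\dots<R_K$. Our *direct* and *converse* theorems show that the minimax distortion is of the order of

$$
\min\Big\{(D_0D_{i_1}\cdots D_{i_n})^{1/(n+1)}:\ n\ge0,\ \ 1\le i_j\le K,\ \ \sum_{j=1}^n(R_{i_j}-S)<R-S\Big\}. \tag{1}
$$

Indices may be repeated. The direct theorem uses only training vectors at the encoder. The converse allows any representation of the source.

For example, suppose we know only that the source is bounded and that $D_l(2)\le D$, and let $R=3$. As $D\to0$, the minimax distortion is of order $D^{1/2}$ for $0<S\le1$, of order $D^{2/3}$ for $1<S\le 3/2$, of order $D^{3/4}$ for $3/2<S\le5/3$, and so on. The thresholds accumulate at $S=2$. With common side information, the distortion would not tend to zero for any $S<2$.

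Section 2 treats sources of $l$-vectors. Section 3 shows that stationarity and ergodicity do not change the answer.

We close with some earlier work. Huang and Wornell [7] studied lossy compression architectures in which only the decoder has a source model. Khosravirad, Alkhateeb, and van de Voorde [9] studied optimal decoding of a given mismatched encoder. Constant bounds on the rate loss are known for other asymmetries, such as a signal known only to the decoder [17] or a distortion measure known only to the encoder [5]. Mayekar *et al.* [11] consider a decoder holding one vector at an unknown distance from the input. Lossless transmission to a receiver that alone knows the distribution was studied in [2], and [1] obtains lower bounds from layered distributions. Our encoder also resembles the relay of [14], which does not know the codebook in use. To our knowledge, none of these works gives the dependence of the distortion on $S$, or a law of the form (1).

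Several of our tools are standard: layered binning [6], dithered and nested grids [18], [8], the counting argument of Verdú and Han [16], soft covering for superposition codes [4], and hypercontractivity [3], [13].

## 2 Sources of $l$-Dimensional Vectors

Logarithms are to base 2, and $o(1)$ refers to $l\to\infty$ with all other parameters fixed. Let $\mathcal P_l(B)$ be the class of probability measures on $\mathbb R^l$ under which $\|X\|^2\le Bl$ almost surely. For $P\in\mathcal P_l(B)$, let

$$
D_l(r)=\min_Q\frac1lE\|X-Q(X)\|^2,
$$

where $Q$ ranges over quantizers with at most $2^{rl}$ code words.

A rate $R$ *encoder* is a measurable map $f$ from $\mathbb R^l$ to a set of at most $2^{Rl}$ messages. As the decoder knows $P$, the distortion of $f$ is

$$
\Delta(f)=\min_g\frac1lE\|X-g(f(X))\|^2 .
$$

A *system* is a family of encoders $\{f_b\}$, together with side information $b$ that selects one of them. We say that $b$ has *exponent* $S$ in either of two cases:

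1. $b=F(P)$, where $F$ is an arbitrary map into $\{0,1\}^N$ and $N\le2^{Sl}$. This is an $N$-bit representation in the sense of [12].
2. $b$ consists of $m\le2^{Sl}$ unquantized i.i.d. training vectors from $P$, independent of $X$.

A system is *randomized* if the two ends also share a random seed whose law does not depend on $P$. We write $E\Delta(f_b)$ for the average over the seed and the training vectors.

Fix rates and distortion levels

$$
0\le R_0<S<R_1<\dots<R_K,\qquad R>S,\qquad B\ge D_0\ge D_1\ge\dots\ge D_K>0,
$$

with $K\ge1$, and let

$$
\mathcal C_l=\{P\in\mathcal P_l(B):\ D_l(R_i)\le D_i,\ i=0,\dots,K\}.
$$

The choice $R_0=0$, $D_0=B$ makes the first constraint vacuous.

A list $(i_1,\dots,i_n)$ of indices from $\{1,\dots,K\}$, with repetitions allowed, is *admissible* if

$$
S+\sum_{j=1}^n(R_{i_j}-S)<R. \tag{2}
$$

There are finitely many admissible lists. The empty list is one of them, and every sublist of an admissible list is admissible. Let $\Gamma$ denote the minimum in (1). Below, "the rates" means $S,R,R_0,\dots,R_K$.

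**Theorem 1** *There is a constant $C$, depending only on the rates, such that for all sufficiently large $l$ there is a randomized rate $R$ system with $m=\lfloor2^{Sl}\rfloor$ training vectors for which*

$$
E\Delta(f_b)\le C\,\Gamma\qquad\text{for every }P\in\mathcal C_l .
$$

*The decoder need not see the training vectors. The seed can be written with $O(l^2\log l)$ bits, and the encoder uses $O(l\log l)$ bits of each training vector.*

The proof is in Appendix A. The encoder finds the finest resolution at which its input shares a cell with a training vector. It sends a hash of that cell and of $n$ finer cells, and the decoder follows these as far as it can. A cell that contains no training vector has probability at most about $2^{-Sl}$. It therefore has at most about $2^{(R_i-S)l}$ subcells of probability $2^{-R_il}$, which explains (2). The geometric mean comes from balancing the $n+1$ places at which the decoder may stop.

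The randomness can be removed by the averaging argument used in [12]. Apply Theorem 1 with some $S'\in(R_0,S)$, so close to $S$ that all admissible lists remain admissible. For each $P$, some realization of the seed and the training data is at least as good as the average. Let $F(P)$ describe that realization, which takes fewer than $2^{Sl}$ bits for large $l$. This proves the following.

**Theorem 2** *There is a constant $C$, depending only on the rates, such that for all sufficiently large $l$ there are a representation $F$ with $N\le2^{Sl}$ bits and deterministic rate $R$ encoders $\{f_b\}$ with $\Delta(f_{F(P)})\le C\,\Gamma$ for every $P\in\mathcal C_l$.*

The next theorem is a converse to both.

**Theorem 3** *There is a constant $c>0$, depending only on the rates, such that the following holds for all sufficiently large $l$. For every rate $R$ system, possibly randomized, whose side information has exponent $S$, there is a source $P\in\mathcal C_l$ with*

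$$
E\Delta(f_b)\ge c\,\Gamma .
$$

We make several comments before the proof.

- **The thresholds.** Take $K=1$, $R_0=0$, and $D_0=B$. Then
$$
\Gamma=B^{1/(n+1)}D_1^{\,n/(n+1)},\qquad n=\left\lceil\frac{R-S}{R_1-S}\right\rceil-1. \tag{3}
$$
For $R>R_1$, the exponent of $D_1$ jumps at each positive number of the form $S=R_1-(R-R_1)/k$, $k=1,2,\dots$. The theorems cover the jump points themselves. For $R=R_1$ we have $n=0$, so the distortion is of order $B$, however small $D_1$ is.

- **Extra rate does not replace training.** In (3), $\Gamma/D_1\to\infty$ as $D_1\to0$. Hence, for every $S<R_1$ and every finite $R$, there is an $\epsilon>0$ such that for large $l$ no system guarantees distortion $D_l(R_1)+\epsilon$. Thus the converse of [12] survives even if the decoder is told the source and the rate is raised by any fixed amount.

- **Common side information.** If the decoder too knows only the $N$ bits, the minimax distortion is of order $D_0$. For the lower bound, let $P$ be uniform on $M=\lfloor2^{R_1l}\rfloor$ independent uniform points of $[0,\sqrt{D_0})^l$. Then $I(X;b,f_b(X))\le N/M+Rl$, and the Shannon lower bound gives distortion at least $D_02^{-2R-o(1)}/(2\pi e)$. So $D_0/\Gamma$ measures the value of informing the decoder.

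- **Exponential distortion-rate curves.** Suppose $D_i=B\delta^{R_i}$ with $\delta<1$. Then $\Gamma\ge B\delta^{(S+R)/2}$. A list of length one nearly attains this exponent if the given rates include one just below $S$ and one just below $R$. For small $\delta$, the effective rate is then the average of $S$ and $R$.

- **The constants.** They do not depend on $B$ or on the $D_i$, although the required size of $l$ does. We have not determined their best values.

The rest of this section proves Theorem 3.

*Proof.* We construct a random member of $\mathcal C_l$ and bound the average distortion from below. The seed may therefore be fixed. The source is a mixture of components, each of which hides its structure at a different resolution. The encoder cannot tell which component produced its input, and its rate is too small to serve them all.

*Parameters.* By scaling, assume $D_0=1$. Let $\nu$ be the number of admissible lists and $\bar n$ their maximum length. Put

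$$
\sigma=2^{-R_1}/5,\qquad q=\max\{\lceil7/\sigma\rceil,\ \nu+2\},\qquad \lambda=q^2 .
$$

These depend only on the rates. Write $D_i=\lambda^{-\psi_i}$ and $\Gamma=\lambda^{-\gamma}$, and define, for $1\le i\le K$,

$$
\theta=\lceil\gamma\rceil+2\bar n,\qquad k_i=\max\{1,\ \lceil\psi_i\rceil+1-\theta\},\qquad T=\theta+k_K,\qquad\alpha=\lambda^{-T}.
$$

Then $1\le k_1\le\dots\le k_K$.

Let $\mathcal T$ be the set of sums $k_{i_1}+\dots+k_{i_n}$ over admissible lists. It contains $0$ and has at most $\nu$ elements. We claim that every $t\in\mathcal T$ satisfies $t\le\theta$. Indeed, $k_i\le(\psi_i-\gamma)^++2$. The definition of $\Gamma$, applied to the sublist on which $\psi_{i_j}>\gamma$, gives $\sum_j(\psi_{i_j}-\gamma)^+\le\gamma$. Hence $t\le\gamma+2\bar n\le\theta$.

A *cube of depth $t$* is one of the half-open cubes of side $q^{-t}$ in the regular partition of $[0,1)^l$. Its *corner* is its coordinatewise smallest point. The *noisy version* of a vector $V$ is obtained by replacing each coordinate, independently with probability $\alpha$, by a fresh uniform variable on $[0,1)$.

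For an encoder $f$, let $\pi_t(y|v)$ be the probability of message $y$ when the input is the noisy version of a uniform point in the depth $t$ cube containing $v$. For $t=0$ we write $\pi_0(y)$. Appendix B proves the following.

**Lemma 1** *There is a $\zeta>0$, depending only on $q$ and $T$, with the following property. Let $V$ be uniform on $[0,1)^l$, let $X$ be its noisy version, and let $Y=f(X)$ for a rate $R$ encoder $f$. Then*

$$
E\,\frac{\pi_t(Y|V)}{\pi_0(Y)}\le2^{(1-\zeta)Rl},\qquad 0\le t\le T .
$$

Fix $\eta>0$ such that $S+2\eta<R_1$ and $4(\bar n+1)\eta<\zeta R$.

*The source.* For each $t\in\mathcal T$, independently, we grow a random forest with generations $0,1,\dots,K$. Let $S_0=0$, and let $S_t=S+\eta$ for $t>0$. The generations have

$$
M_0=2^{\lceil S_tl\rceil},\qquad M_i=2^{\lceil(R_i-\eta)l\rceil}\quad(1\le i\le K)
$$

nodes, and each node of generation $i-1$ has $M_i/M_{i-1}$ children.

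Each root is assigned an independent, uniformly chosen cube of depth $t$. Each node of generation $i\ge1$ is assigned a cube of depth $t+k_i$, chosen independently and uniformly inside its parent's cube. Different nodes may receive the same cube.

*Component $t$* selects a leaf uniformly, draws $V$ uniformly in the leaf's cube, and emits the noisy version $X$ of $V$. The source $P$ uses component $t$ with probability

$$
p_t=\tfrac12\lambda^{t-\theta},
$$

and otherwise emits the origin. Since $t\le\theta$, the $p_t$ sum to at most one.

Every realization of $P$ belongs to $\mathcal C_l$. It is supported in the unit cube, so $P\in\mathcal P_l(B)$ and $D_l(R_0)\le1$. For $i\ge1$, take as code words the origin and the corners of all generation $i$ cubes of all the forests. There are at most $1+\nu M_i\le2^{R_il}$ of them for large $l$. Since $\theta+k_i\ge\psi_i+1$,

$$
D_l(R_i)\le\sum_{t\in\mathcal T}p_t(\lambda^{-t-k_i}+\alpha)\le\Big(\frac\nu2+1\Big)\lambda^{-\theta-k_i}\le\frac{D_i}2. \tag{4}
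$$

*The encoder cannot recognize the component.* Let $\Pr_t$ be the joint law of the forests, the side information $b$, and an input drawn from component $t$. Let $W$ consist of the cube of the selected root, together with the entire subtree that starts at the selected generation 1 node. Given $(b,W)$, the input is generated from a uniform leaf of $W$. Appendix C proves the following.

**Lemma 2** *The total variation distance between the law of $(b,W)$ and the product of its marginals is $o(1)$, uniformly over systems.*

Let $\Pr_t^*$ be the law obtained by making $b$ and $W$ independent and then generating $(V,X)$ from $W$. Under $\Pr_t^*$, the vector $V$ is uniform on $[0,1)^l$, and $(V,X)$ is independent of $b$. The law of $(b,V,X)$ is therefore the same for all $t$, and we denote it by $\Pr^*$. From now on, $Y=f_b(X)$, and $\pi_t$ refers to $f_b$.

*Some resolution receives too little rate.* Put

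$$
\imath_t=\log\frac{\pi_t(Y|V)}{\pi_0(Y)},
$$

and for $t\in\mathcal T$ define the event

$$
E_t=\{\imath_{t+k_i}-\imath_t\le(R_i-S_t-3\eta)l\ \text{ for all }1\le i\le K\}.
$$

Suppose that no $E_t$ occurs. Start at $t=0$, pick an index $i$ that violates the inequality, move to $t+k_i$, and repeat. While the list of picked indices is admissible, the current position lies in $\mathcal T$ and the process can continue.

After some $n\le\bar n+1$ steps, the list becomes inadmissible for the first time. The position $t'$ is then at most $\theta+k_K=T$. Adding the violated inequalities and using $\imath_0=0$ and $S_0=0$, we get

$$
\frac{\imath_{t'}}l>\sum_{j=1}^nR_{i_j}-(n-1)(S+\eta)-3n\eta\ \ge\ R-4(\bar n+1)\eta .
$$

By Lemma 1, Markov's inequality, and the choice of $\eta$, the probability that this holds for any $t'\le T$ tends to zero. Thus

$$
\sum_{t\in\mathcal T}\Pr{}^*(E_t)\ge1-o(1). \tag{5}
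$$

*On $E_t$, the message says little about the generation 1 node.* Fix $t$, and let $H=M_1/M_0$ be the number of children of a root. Let $P_W(y)$ be the probability of message $y$ when $f_b$ is applied to a fresh input generated from $W$. Define

$$
A_t=\{P_W(Y)\le2^{-\eta l}H\,\pi_t(Y|V)\}.
$$

Under $\Pr_t^*$, condition on $b$, $V$, $X$, and the index of the selected leaf. The cubes on the selected path are then the cubes containing $V$.

A fresh uniform leaf of $W$ shares this path through generation $i$ with probability $M_1/M_i$. If generation $i$ is the last shared one, then after averaging over the remaining cubes, the fresh point is uniform in the depth $t+k_i$ cube containing $V$. Hence the conditional mean of $P_W(Y)$ is at most

$$
\sum_{i=1}^K\frac{M_1}{M_i}\,\pi_{t+k_i}(Y|V).
$$

Now $2^{(R_i-S_t-3\eta)l}\le2\cdot2^{-2\eta l}M_i/M_0$. On $E_t$, the sum is therefore at most $2K2^{-2\eta l}H\pi_t(Y|V)$. Markov's inequality gives $\Pr_t^*(E_t\setminus A_t)\le2K2^{-\eta l}$. As $A_t$ is determined by $(b,W,X)$, Lemma 2 yields

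$$
\Pr{}_t(A_t)\ge\Pr{}^*(E_t)-o(1). \tag{6}
$$

*On $A_t$, the decoder errs.* Let $u$ be the corner of the selected generation 1 cube, and put $\rho_t=\sigma q^{-t}\sqrt l$. Call a generation 1 node *isolated* if its corner is more than $\rho_t$ away from the corners of all its siblings.

Given the root cube and $u$, a uniform point in a sibling's cube is uniform in the root cube. It also lies within $q^{-t-1}\sqrt l$ of that sibling's corner. A ball of radius $r\sqrt l$ has volume at most $(2\pi er^2)^{l/2}$. So the selected node fails to be isolated with probability at most

$$
M_1\big[\sqrt{2\pi e}\,(\sigma+1/q)\big]^l\le2\,(0.95)^l. \tag{7}
$$

Now fix the forests, $b$, and the selected root, and let $g$ be any decoder, which may depend on all three. The function $\pi_t(\cdot|V)$ is then a fixed probability distribution on messages. For each $y$, at most one isolated child of the root has its corner within $\rho_t/2$ of $g(y)$. That child is selected with probability $1/H$, and it then produces $y$ with probability $P_W(y)$. By the definition of $A_t$,

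$$
\Pr{}_t\{A_t,\ \text{the node is isolated},\ \|g(Y)-u\|\le\rho_t/2\}\le2^{-\eta l}. \tag{8}
$$

With probability $1-o(1)$, at most $2\alpha l$ coordinates are replaced by the noise. In that case, since $\alpha\le\lambda^{-t-1}$ and $q\ge7/\sigma$,

$$
\|X-u\|\le\sqrt{3\lambda^{-t-1}l}\le\rho_t/4.
$$

Combining this with (6), (7), and (8), we obtain

$$
\Pr{}_t\{\|X-g(Y)\|\ge\rho_t/4\}\ge\Pr{}^*(E_t)-o(1).
$$

By (5), the distortion averaged over the random source is at least

$$
\sum_{t\in\mathcal T}p_t\,\frac{\sigma^2\lambda^{-t}}{16}\big(\Pr{}^*(E_t)-o(1)\big)\ge\frac{\sigma^2}{32}\,\lambda^{-\theta}(1-o(1)). \tag{9}
$$

All error terms are uniform over systems, and $\theta\le\gamma+2\bar n+1$. The theorem follows with $c=\sigma^2\lambda^{-2\bar n-1}/64$. $\square$

## 3 Stationary Ergodic Sources

The sources just constructed need not be marginals of stationary processes. As in [12], we ask whether the problem becomes easier when only such marginals are allowed.

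Let $\mathcal M_l$ be the class of stationary ergodic processes whose $l$th order marginal $P$ lies in $\mathcal C_l$. Training vectors are drawn independently from $P$, and a representation may depend on the whole process. Theorems 1 and 2 apply to $\mathcal M_l$ as they stand. The converse also remains true.

**Theorem 4** *Let $c$ be as in Theorem 3. For all sufficiently large $l$, and for every rate $R$ system, possibly randomized, whose side information has exponent $S$, there is a process in $\mathcal M_l$ with $E\Delta(f_b)\ge c\,\Gamma$.*

*Proof.* Keep the normalization $D_0=1$ and all the parameters of the previous proof, including the generation sizes $M_i$. Grow the forests with cubes of dimension $L=l^2$ instead of $l$. Given the forests, draw a two-sided i.i.d. sequence of $L$-blocks from the resulting source. Concatenate the blocks, and shift the time origin by an independent uniform amount in $\{0,\dots,L-1\}$.

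The process is stationary and takes values in $[0,1)$. An event invariant under the unit shift is also invariant under the block shift. It thus has probability zero or one for the i.i.d. block sequence, and the same probability for every choice of origin. So the process is ergodic.

With probability at least $1-1/l$, a window of length $l$ lies inside one block. Condition on its position in the block. A uniformly chosen subcube has independent coordinates. Hence the forests projected onto the window are distributed exactly as in Section 2, and the window is drawn from the corresponding $l$-dimensional source.

To bound $D_l(R_i)$ for $i\ge1$, take the union, over all positions, of the codebooks used in (4). It has at most $1+L\nu M_i\le2^{R_il}$ words for large $l$. A window that meets two blocks has distortion at most one. Hence $D_l(R_i)\le D_i/2+1/l\le D_i$ for large $l$. Also $D_l(R_0)\le1$, so the process belongs to $\mathcal M_l$.

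For the lower bound, fix a position inside a block. The side information and the decoder may now depend on coordinates of the forests outside the window. The dependence of $b$ on the forests entered the previous proof only through Lemma 2, and Appendix C covers the present case. Inequality (8) holds for every fixed encoder and decoder. Thus (9) holds at each position. Averaging over positions costs a factor of $1-1/l$, which the choice of $c$ absorbs. $\square$

## Appendix A

*Proof of Theorem 1.*

*Parameters.* Choose $\eta>0$ such that $R_0+3\eta<S$ and, for every admissible list,

$$
S+\sum_{j=1}^n(R_{i_j}-S)+(4n+3)\eta<R. \tag{A.1}
$$

Choose $\tau\in(0,1)$ with $\tau^{-2\tau}(1+\tau)/(1-\tau)\le2^\eta$. Then

$$
|\{z\in\mathbb Z^l:\|z\|_1\le2\tau l\}|\le\sum_{z\in\mathbb Z^l}\tau^{\|z\|_1-2\tau l}\le2^{\eta l}. \tag{A.2}
$$

Both $\eta$ and $\tau$ depend only on the rates.

Fix a list that attains $\Gamma$. Write $(r_0,d_0)=(R_0,D_0)$ and $(r_j,d_j)=(R_{i_j},D_{i_j})$ for $1\le j\le n$. For $j\ge1$ we have $d_j\le\Gamma$, since otherwise deleting $i_j$ would lower the geometric mean. So there are integers $h_j\ge1$ with

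$$
\Gamma/d_j<4^{h_j}\le4\Gamma/d_j,\qquad\text{and hence}\qquad4^{-(h_1+\dots+h_n)}\le\Gamma/d_0. \tag{A.3}
$$

Let $a_t=2^{-t}\sqrt B$. Let $T_0$ be the least $t\ge0$ with $a_t^2\le\Gamma$, and let $T=T_0+h_1+\dots+h_n$.

*Cells and hashes.* The seed has two independent parts. The first is a dither $U$ whose coordinates are independent and uniform on the multiples of $a_T/l$ in $[0,\sqrt B)$.

For $1\le t\le T$, partition the ball $\{\|x\|^2\le Bl\}$ according to the integer vector $\lfloor(x+U)/a_t\rfloor$. At level $0$, the whole ball is one cell. These partitions are nested. Let $c_t(x)$ be the level $t$ cell of $x$. Represent each cell by one of its points, using the origin at level $0$. The per-letter squared error of this representative is at most $a_t^2$.

The cells of each level can be given distinct binary labels of a common length $O(l\log l)$. The second part of the seed is a uniformly random binary matrix with $\lceil Rl\rceil$ rows. The $k$-bit *hash* of a cell is the product, modulo 2, of the first $k$ rows with its label. Two different cells of one level have the same $k$-bit hash with probability $2^{-k}$.

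*The encoder.* Let $w_t$ be the number of training vectors in $c_t(X)$. These counts depend on the training vectors only through their level $T$ labels. Define

$$
t_0=\max\{t\le T_0:w_t\ge1\},\qquad s=\lceil\log(m/w_{t_0})\rceil,\qquad t_j=t_0+h_1+\dots+h_j .
$$

The encoder sends $(t_0,s)$, followed by the $\lceil\beta_j\rceil$-bit hash of $c_{t_j}(X)$ for $j=0,\dots,n$, where

$$
\beta_0=s+2\eta l,\qquad\beta_1=(r_1+4\eta)l-s,\qquad\beta_j=(r_j-S+4\eta)l\quad(j\ge2).
$$

If $t_0=T_0$, it sends only the hash for $j=0$. Since $0\le s\le Sl+1$, the header takes $O(\log l)$ bits. By (A.1), the whole message can be padded to $\lfloor Rl\rfloor$ bits for large $l$.

*The decoder.* At stage $0$, it lists the level $t_0$ cells of probability at least $2^{-s-\eta l}$. At stage $j\ge1$, it lists the level $t_j$ cells that lie in the previously accepted cell and have probability at least $2^{-(r_j+2\eta)l}$.

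At each stage it accepts the first listed cell with the received hash. It stops when there is no such cell or no further hash. It then outputs the representative of the last accepted cell, or the origin if none was accepted.

*Three likely events.* Let $Q_j$ be an optimal rate $r_j$ quantizer for $P$, and put $e_j(x)=\|x-Q_j(x)\|^2/l$. Then $Ee_j(X)\le d_j$. We show that the following three events hold together with probability $1-o(1)$, uniformly in $P$.

(a) With $\Lambda=2^{\eta l}/4$,

$$
\frac{w_t}{\Lambda m}\le P(c_t(X))\le\frac{\Lambda\max\{w_t,1\}}m\qquad\text{for all }t\le T.
$$

Given $X$ and $U$, the count $w_t$ is binomial with mean $\mu=mP(c_t(X))$. By Markov's inequality, the left inequality fails with probability at most $1/\Lambda$. For large $l$, the right one can fail only if $\mu>\Lambda$ and $w_t<\mu/2$. By Chebyshev's inequality, this has probability at most $4/\Lambda$. On event (a),

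$$
2^{-s-\eta l}\le P(c_{t_0}(X))\le2^{-s+\eta l},\qquad\text{and}\qquad P(c_{t_0+1}(X))\le2^{(\eta-S)l}\ \text{ if }t_0<T_0. \tag{A.4}
$$

(b) For all $1\le t\le T$ and $0\le j\le n$,

$$
P(c_t(X))<2^{-(r_j+2\eta)l}\quad\text{implies}\quad e_j(X)>\tau^2a_t^2. \tag{A.5}
$$

To see this, fix $x$ with $e_j(x)\le\tau^2a_t^2$, and let $y=Q_j(x)$. Put

$$
z=\lfloor(x+U)/a_t\rfloor-\lfloor(y+U)/a_t\rfloor.
$$

The variables $|z_i|$ are independent. Each takes values in a pair of consecutive integers and has mean at most $|x_i-y_i|/a_t+1/l$. So $\|z\|_1$ has mean at most $\tau l+1$ and variance at most $l/4$. It is therefore at most $2\tau l$ with probability $1-o(1)$.

For each $U$, by (A.2), at most $2^{(r_j+\eta)l}$ cells have their index vector within this distance of the index vector of a code word. Those among them of probability below $2^{-(r_j+2\eta)l}$ have total probability at most $2^{-\eta l}$. A union bound over $t$ and $j$ proves (b).

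(c) No listed cell other than the true one has the received hash.

Here we form each list using the true preceding cell, so the lists do not depend on the hashing matrix. By (A.4), their sizes are at most

$$
2^{s+\eta l}\quad(j=0),\qquad2^{(r_1+3\eta)l-s}\quad(j=1),\qquad2^{(r_j-S+3\eta)l}\quad(j\ge2).
$$

The last bound holds because $c_{t_{j-1}}(X)\subset c_{t_0+1}(X)$ for $j\ge2$. Each bound equals $2^{\beta_j-\eta l}$. Thus, given (a), event (c) fails with probability at most $(n+1)2^{-\eta l}$.

*The distortion.* Assume (a), (b), and (c). The decoder then accepts only true cells, and it passes stage $0$. There are three cases.

1. If $t_0=T_0$, the per-letter error is at most $a_{T_0}^2\le\Gamma$.

2. If $t_0<T_0$ and no cell is accepted at some stage $j\ge1$, then $c_{t_j}(X)$ was not listed. By (A.5) and (A.3), the error is at most
$$
a_{t_{j-1}}^2=4^{h_j}a_{t_j}^2\le\frac{4\Gamma}{\tau^2}\cdot\frac{e_j(X)}{d_j}.
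$$

3. If $t_0<T_0$ and all stages are passed, then (A.4), (A.5), and $r_0+3\eta<S$ give $e_0(X)>\tau^2a_{t_0+1}^2$. By (A.3), the error is at most
$$
a_{t_n}^2\le\frac\Gamma{d_0}\,a_{t_0}^2\le\frac{4\Gamma}{\tau^2}\cdot\frac{e_0(X)}{d_0}.
$$

Outside these events, the error is at most $4B$. Summing the bounds and taking expectations,

$$
E\Delta(f_b)\le\Big(1+\frac{4(n+1)}{\tau^2}\Big)\Gamma+o(1).
$$

Since $n$ is bounded in terms of the rates, Theorem 1 follows. $\square$

## Appendix B

*Proof of Lemma 1.*

We use the General Hypercontractivity Theorem [13, Ch. 10], in the following form. Let $\Omega$ be a finite set with the uniform measure. For a function $h$ on $\Omega^l$, let $\mathrm T_\rho h(\omega)$ be its mean when each coordinate of $\omega$ is independently kept with probability $\rho$ and resampled otherwise. If $s>2$ and $0\le\rho\le(s-1)^{-1/2}|\Omega|^{1/s-1/2}$, then

$$
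\|\mathrm T_\rho h\|_2\le\|h\|_{s/(s-1)}.
$$

Identify the depth $T$ cubes with $\Omega^l$, where $|\Omega|=q^T$, and put $\rho=1-\alpha$. The upper bound on $\rho$ tends to one as $s\downarrow2$. So the condition holds for some $s>2$ that depends only on $q$ and $T$. Let $\zeta=1-2/s$.

Let $h_y(\omega)\in[0,1]$ be the fraction of the cube $\omega$ on which $f=y$. Its mean is $\pi_0(y)$, and $\pi_T(y|\cdot)=\mathrm T_\rho h_y$. For $t\le T$, $\pi_t(y|V)$ is a conditional expectation of $\pi_T(y|V)$. Hence

$$
E\,\pi_t(y|V)^2\le\|\mathrm T_\rho h_y\|_2^2\le\|h_y\|_{s/(s-1)}^2\le\pi_0(y)^{1+\zeta}.
$$

Summing over messages with $\pi_0(y)>0$ and using the concavity of $x^\zeta$,

$$
E\,\frac{\pi_t(Y|V)}{\pi_0(Y)}=\sum_y\frac{E\,\pi_t(y|V)^2}{\pi_0(y)}\le\sum_y\pi_0(y)^\zeta\le2^{(1-\zeta)Rl}.\qquad\square
$$

## Appendix C

*Proof of Lemma 2.*

Split the forest of component $t$ into *units*. For $t>0$, the units are its trees. For $t=0$, the single root cube is deterministic, and the units are the subtrees that start in generation 1. In both cases the units $\xi_1,\dots,\xi_G$ are i.i.d., and $G\ge2^{(S+\eta)l}$.

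The input selects a unit $\xi_J$, where $J$ is uniform and independent of the forests and of $b$. The object $W$ is a function of $\xi_J$ and an independent choice of a child. In Section 3, this function includes the projection onto the window. It therefore suffices to treat $(b,\xi_J)$.

Suppose $b$ has $N\le2^{Sl}$ bits. Independence of the units gives

$$
I(b;\xi_J)\le\frac1G\sum_{j=1}^GI(b;\xi_j)\le\frac1G\,I(b;\xi_1,\dots,\xi_G)\le\frac NG\le2^{-\eta l}.
$$

Pinsker's inequality completes this case.

Suppose instead that $b$ consists of $m\le2^{Sl}$ training vectors. Each uses at most one unit, or at most two in Section 3. The indices of these units are independent of the cubes. Thus $J$ is among them with probability at most $2m/G$.

On that event, replace $\xi_J$ by an independent copy, leaving $b$ unchanged. The resulting pair has exactly the product law. Hence the total variation distance is at most $2m/G\le2\cdot2^{-\eta l}$. $\square$
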